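# ON THE p-MEDIAN POLYTOPE OF GRAPHS WITH FEW FORKS: LOWER BOUNDS ON THE CHVÁTAL RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou, Barahona, and Correa proved that fixing the number of open facilities always preserves the integrality of the prize-collecting facility location polytope exactly when the graph has no fork. We measure the failure of this property by the Chvátal rank of the resulting section. With $n$ the number of variables, we construct graphs with exactly one fork for which this rank is $\Omega(n^{5/3})$. We also construct graphs with exactly four forks for which it is $\Theta(n^2)$, the largest order possible in the unit cube, although their natural facility location relaxation is integral. The same bounds hold for cardinality sections of the stable set polytopes of certain graphs with one and with four induced claws.

**Key words.** $p$-median, facility location, intersection property, Chvátal rank

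**AMS subject classifications.** 90C10, 90C27, 90C57

## 1. Introduction

Let $G=(U\cup V,A)$ be a bipartite graph whose arcs go from a set $U$ of *customers* to a set $V$ of *locations*, and put $n=|A|+|V|$. The natural relaxation $P(G)$ of the prize-collecting uncapacitated facility location problem is given by

$$\sum_{v:(u,v)\in A}x(u,v)\le 1\qquad \forall u\in U,\tag{1}$$

$$0\le x(u,v)\le y(v)\le 1\qquad\forall (u,v)\in A.\tag{2}$$

Its integer hull is $UFLP'(G)$. The $p$-median problem has the further constraint

$$\sum_{v\in V}y(v)=p.\tag{3}$$

Let $P_p(G)$ and $Q_p(G)$ be the sections of $P(G)$ and of $UFLP'(G)$ by (3). Both have the $p$-median polytope $pMP'(G)$ as their integer hull.

The *fork* $F$ has three customers, one location adjacent to all three (its *center*), and three more locations (its *leaves*), one adjacent to each customer. Baïou, Barahona, and Correa [2] proved that $Q_p(G)$ is integral for all $p$ if and only if no subgraph of $G$ is a fork. This is the *intersection property*. For these graphs they also described $pMP'(G)$ by adding rank-one Chvátal–Gomory cuts with coefficients $0,\pm1$ to $P_p(G)$.

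One might hope for a gradual version of this theorem, in which a graph with few forks needs few rounds of cuts to pass from $Q_p(G)$ to $pMP'(G)$. We show that there is no such version.

- Adding one disjoint copy of $F$ to a suitable fork-free graph gives a section of Chvátal rank $\Omega(n^{5/3})$ (Theorem 6).
- Adding a fixed disjoint tree with four forks to a suitable fork-free graph gives a section of rank $\Theta(n^2)$ (Theorem 9). Here $P(G)$ is integral, so equation (3) alone raises the rank from zero to the largest possible order.

In both families, every description of $pMP'(G)$ with integer coefficients has a coefficient of absolute value $2^{\Omega(n)}$. The rank bounds also hold for the classical problem, in which all customers must be assigned.

The intersection property goes back to Calvillo [4], who showed that the stable set polytope has it exactly for claw-free graphs. Inequalities that remove the basic fractional point of a fork were found in [7]. The Chvátal rank was introduced in [5]. For polytopes in $[0,1]^n$, Eisenbrand and Schulz [9] proved the upper bound $O(n^2\log n)$, and Del Pia [8] recently improved it to $O(n^2)$. Lower bounds for natural combinatorial relaxations were given in [6]; they do not exceed $n$.

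The closest work to ours is that of Rothvoß and Sanità [11]. They obtained rank $\Omega(n^2)$ by adjoining a fractional vertex to a knapsack polytope with exponentially large weights. We use two of their ideas: following the closures along a ray, and choosing random data that admit no good small integer approximation. In our setting the data must be encoded in the graph, and only a bounded number of forks is available. We encode them in a planar configuration of segments with three directions. Transferring lengths by three families of parallel lines is classical in web geometry [3], and linear equations were encoded in multicommodity flows by Itai [10].

Section 2 contains two general lemmas. In section 3 we build the configuration and turn it into a rank bound. Sections 4 and 5 realize it with one fork and with four forks. Section 6 gives some consequences.

## 2. Preliminaries

**2.1. Definitions.** The integer hull of a rational polytope $R$ is denoted by $R_I$. The *closure* $R'$ is the set of $y\in R$ such that $cy\ge\lceil\min_{w\in R}cw\rceil$ for all integer vectors $c$. Put $R^{(0)}=R$ and $R^{(t+1)}=(R^{(t)})'$. The *Chvátal rank* $\operatorname{rk}(R)$ is the least $t$ with $R^{(t)}=R_I$.

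Forks are counted as subgraphs. A cycle of $G$ is *odd* if it contains an odd number of locations. If $G$ has no odd cycle, then $P(G)$ is integral; see [1] and [2, section 6].

**2.2. A reduction to exact covers.** We specify a location by its set of customers, allowing different locations to have the same set. A location with one customer is a *singleton*. An *exact cover* is a set of locations that contains each customer exactly once.

Let $EC(G)\subseteq\mathbb R^V$ be the convex hull of the incidence vectors of exact covers, and let $R_p(G)$ be its section by (3). For $y\in\mathbb R^V$ put $\iota(y)=(x,y)$, where $x(u,v)=y(v)$ on every arc.

**LEMMA 1.** *Let $R=R_p(G)$. If $y\in R$ and $\iota(y)\in pMP'(G)$, then $y\in R_I$. Every rational polytope $S$ with $\iota(R)\subseteq S\subseteq P_p(G)$ has $\operatorname{rk}(S)\ge\operatorname{rk}(R)$.*

*Proof.* The set $\iota(R)$ lies in the face of $P_p(G)$ on which (1) and all inequalities $x(u,v)\le y(v)$ are tight. The integer points of this face are the images of the exact covers of size $p$. This proves the first claim.

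Since $\iota$ is linear with integer coefficients, it pulls integer vectors $c$ back to integer vectors. Induction gives $\iota(R^{(t)})\subseteq S^{(t)}$ for all $t$. If $S^{(t)}=S_I$, the first claim yields $R^{(t)}=R_I$. ∎

The lemma applies to $Q_p(G)$, to $P_p(G)$, and to their faces on which all customers are assigned.

**2.3. A criterion for large rank.** The following is a variant of Lemma 3 in the arXiv version of [11].

**LEMMA 2.** *Let $z\in R_I$, let $d$ be a vector, and let $\varepsilon_0,K,\Lambda>0$. Suppose that $z+\varepsilon_0d\in R$ and that $z+\varepsilon d\notin R_I$ for all $\varepsilon>0$. Put $\operatorname{sl}(c)=cz-\min_{w\in R_I}cw$. If every integer vector $c$ satisfies*

$$\operatorname{sl}(c)\ge\varepsilon_0|cd|\quad\text{or}\quad \operatorname{sl}(c)\ge K\quad\text{or}\quad |cd|\ge\Lambda,\tag{4}$$

*then $\operatorname{rk}(R)\ge K\ln(\varepsilon_0\Lambda/K)$.*

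*Proof.* Put $\varepsilon_t=\varepsilon_0(1+1/K)^{-t}$. We have $\varepsilon_t\ge K/\Lambda$ for $t\le K\ln(\varepsilon_0\Lambda/K)$. It therefore suffices to prove that $z+\varepsilon_td\in R^{(t)}$ as long as $\varepsilon_t\ge K/\Lambda$.

Assume this for $t$, and let $\varepsilon_{t+1}\ge K/\Lambda$. The point $y=z+\varepsilon_{t+1}d$ lies in $R^{(t)}$ by convexity. Take an integer vector $c$, and let $\mu$ be its minimum over $R^{(t)}$.

If $cy\ge\min_{w\in R_I}cw$, then $cy\ge\lceil\mu\rceil$. Otherwise $cd<0$ and $\varepsilon_{t+1}|cd|>\operatorname{sl}(c)$. The first alternative of (4) then fails, and each of the other two gives $\varepsilon_{t+1}|cd|\ge K$. Hence

$$cy=c(z+\varepsilon_td)+\varepsilon_{t+1}|cd|/K\ge\mu+1.$$

Thus $y\in R^{(t+1)}$. ∎

## 3. Webs and the Chvátal rank

We build a planar configuration that cannot be redrawn accurately with integer coordinates at a moderate nonzero scale. We then attach three bipartite matching problems to it. An integer vector $c$ with small $\operatorname{sl}(c)$ will give an accurate drawing at a scale close to $|cd|$, which leads to (4).

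**3.1. The construction of a web.** Let $\alpha,\beta$ be the coordinates of the plane, and put $\pi_1=-\alpha$, $\pi_2=0$, $\pi_3=\beta$. Every node below has a position in the plane; distinct nodes may have the same position. Write $u\preceq_i v$ if $\pi_i(v)-\pi_i(u)$ is largest among the three differences $\pi_{i'}(v)-\pi_{i'}(u)$. With $\Delta$ denoting the change from $u$ to $v$, this means

$$\begin{aligned}
u\preceq_1v&\iff \Delta\alpha\le0,\ \ \Delta(\alpha+\beta)\le0,\\
u\preceq_2v&\iff \Delta\alpha\ge0,\ \ \Delta\beta\le0,\\
u\preceq_3v&\iff \Delta\beta\ge0,\ \ \Delta(\alpha+\beta)\ge0.
\end{aligned}\tag{5}$$

These relations are reflexive and transitive. We use three sorts of directed *links*.

| Link | Equal at both ends | Orientation | Type |
|---|---|---|---|
| vertical | $\alpha$ | downward | $\{1,2\}$ |
| horizontal | $\beta$ | rightward | $\{2,3\}$ |
| diagonal | $\alpha+\beta$ | upward | $\{1,3\}$ |

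A link of length zero has a designated sort and an arbitrary orientation. An *$i$-link* is a link whose type contains $i$. Every $i$-link $(u,v)$ has $u\preceq_iv$.

Suppose that $\alpha(v_2)-\alpha(v_1)=\alpha(v_4)-\alpha(v_3)$, and put $\tau=\alpha(v_3)-\alpha(v_1)$. The *gadget* $[v_1,v_2;v_3,v_4]$ *at height* $\eta$ has four new nodes $\bar v_r$ with $\alpha(\bar v_r)=\alpha(v_r)$. The nodes $\bar v_1,\bar v_2$ have $\beta=\eta$, and $\bar v_3,\bar v_4$ have $\beta=\eta-\tau$. The gadget has eight links:

- vertical links joining $v_r$ and $\bar v_r$, for $r=1,\dots,4$;
- horizontal links joining $\bar v_1,\bar v_2$ and joining $\bar v_3,\bar v_4$;
- diagonal links joining $\bar v_1,\bar v_3$ and joining $\bar v_2,\bar v_4$.

A *web* is determined by a string $\sigma\in\{0,1\}^m$ and points $\omega_0,\dots,\omega_m$, called *anchors*. Put $\theta_0=0$ and $\theta_j=(\theta_{j-1}+\sigma_j)/2$, so that $0\le\theta_j<1$. For $1\le j\le m$ create nodes $o_j,w_j,g_j,h_j$ at

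$$\omega_j,\qquad\omega_j+(1,0),\qquad\omega_j+(\theta_j,0),\qquad\omega_j+(2\theta_j,0).$$

Create also $o_0,w_0,h_0$ at $\omega_0$, $\omega_0+(1,0)$, $\omega_0+(0,1)$, and let $g_0$ be the node $o_0$. Let $o'_j$ denote $o_j$ if $\sigma_j=0$, and $w_j$ if $\sigma_j=1$.

For $1\le j\le m$, *cell* $j$ consists of the links, with their ends, of the three gadgets

$$[o_{j-1},w_{j-1};o_j,w_j],\qquad[o_j,g_j;g_j,h_j],\qquad[o_{j-1},g_{j-1};o'_j,h_j],\tag{6}$$

all at height $\beta(\omega_j)$. With $\xi_j=\alpha(\omega_j)-\alpha(\omega_{j-1})$, their values of $\tau$ are

$$\xi_j,\qquad\theta_j,\qquad\xi_j+\sigma_j.\tag{7}$$

Cell 1 also contains the *triangle*, formed by the horizontal link $(o_0,w_0)$, the diagonal link $(w_0,h_0)$, and the vertical link $(h_0,o_0)$.

Let $W$ be the set of all nodes. Then $|W|=\Theta(m)$, each cell has at most 27 links, and each node meets at most five links.

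**3.2. Integer drawings.** A *drawing* is a pair of functions $a,b:W\to\mathbb Z$. The *error* of a vertical, horizontal, or diagonal link is, respectively, $|\Delta a|$, $|\Delta b|$, or $|\Delta(a+b)|$. The *defect* $E$ of the drawing is the sum of all errors. Its *scale* is $D=a(w_0)-a(o_0)$.

**LEMMA 3.** *For all large $m$ there is a string $\sigma$ such that, for any anchors, every drawing with $E\le m/25$ has $|D|\le2E$ or $|D|>2^{m/25}$.*

*Proof.* In a gadget, the alternating sum $a(\bar v_2)-a(\bar v_1)-a(\bar v_4)+a(\bar v_3)$ equals the same sum for $a+b$ minus the same sum for $b$. These two sums are bounded by the diagonal errors and by the horizontal errors, respectively. Taking the vertical links into account, $|a(v_2)-a(v_1)-a(v_4)+a(v_3)|$ is at most the total error of the gadget.

Put $D_j=a(w_j)-a(o_j)$ and $Z_j=a(g_j)-a(o_j)$, so that $D_0=D$ and $Z_0=0$. Define

$$\delta_j=D_j-D_{j-1},\qquad\gamma_j=2Z_j-\sigma_jD_j-Z_{j-1}.$$

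The first gadget in (6) bounds $|\delta_j|$, and the other two together bound $|\gamma_j|$. Thus $\|(\delta,\gamma)\|_1\le E$. Telescoping gives

$$2^mZ_m=\sum_{j=1}^m2^{j-1}(\sigma_jD_j+\gamma_j).\tag{8}$$

Consider the strings with $\sigma_j=0$ for all even $j$. There are at least $2^{m/2}$ of them. Call such a string *bad* if, for some anchors, it has a drawing with $E\le m/25$ and $2E<|D|\le2^{m/25}$. In this drawing $|D|/2<|D_j|<3|D|/2$ for all $j$, and (8) gives $|Z_m|\le2|D|$.

The tuple $(D,Z_m,\delta,\gamma)$ determines the bad string. Indeed, it determines every $D_j$. If two strings satisfy (8), let $j$ be the last position where they differ. That position changes the right side by more than $2^{j-2}|D|$. The earlier positions change it by at most

$$\tfrac32|D|\,2^{j-1}\left(\tfrac14+\tfrac1{16}+\cdots\right)=2^{j-2}|D|,$$

a contradiction.

There are $O(2^{0.08m})$ choices of $(D,Z_m)$. The number of vectors in $\mathbb Z^{2m}$ with $\ell_1$-norm at most $m/25$ is at most

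$$32^{m/25}\Big(\sum_{r\in\mathbb Z}32^{-|r|}\Big)^{2m}=2^{m/5}(33/31)^{2m}\le2^{0.39m}.$$

So only $O(2^{0.47m})$ strings are bad. ∎

From now on $m$ is large and $\sigma$ is given by Lemma 3.

**3.3. Routings.** Split each $v\in W$ into a plus node $v^+$ and a minus node $v^-$. We also allow extra nodes with positions, called *terminals*. A terminal is either a *source*, which counts as a plus node, or a *sink*, which counts as a minus node. Write $uv$ for the edge from the plus node of $u$ to the minus node of $v$. A link $(u,v)$ is identified with the edge $uv$, and $vv$ is the *loop* at $v$.

An *$i$-routing* on a set $T$ of terminals is a perfect matching of $W^+\cup W^-\cup T$ whose edges all have the form $uv$ with $u\preceq_iv$. An *$i$-path* is a sequence $s\preceq_iv_1\preceq_i\dots\preceq_iv_r\preceq_it$ from a source to a sink through $r\ge0$ distinct nodes of $W$. Node-disjoint $i$-paths whose ends are exactly the terminals in $T$ give an $i$-routing: take the edges between consecutive elements, and the loops at unused nodes.

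A *routing system of order $k$* consists, for each $i\in\{1,2,3\}$, of a set $T_i$ of terminals and a list of $k$ $i$-routings on $T_i$ that together contain all loops and all $i$-links. Its graph $B$ is the union of the $3k$ routings, and is bipartite. Let $B_i$ be the subgraph of $B$ induced by $W^+\cup W^-\cup T_i$.

A set of cells is *$i$-ordered* if any two of them are node-disjoint and can be named $C,C'$ so that $u\preceq_iv$ for all nodes $u$ of $C$ and $v$ of $C'$.

**LEMMA 4.** *Suppose that the cells are partitioned into at most $\kappa$ $i$-ordered classes. Let $s$ be a source and $t$ a sink with $s\preceq_iv\preceq_it$ for all $v\in W$. Then there is a list of $27\kappa+1$ $i$-paths from $s$ to $t$, of total length $O(m+\kappa)$, that includes the path $(s,t)$ and uses every $i$-link.*

*Proof.* Number the links in each cell, and list the cells of each class in $\preceq_i$-increasing order. For each class and each $r\le27$, go from $s$ to $t$ through those $r$th links of its cells that are $i$-links. Complete the list with copies of $(s,t)$. ∎

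**3.4. From routings to rank.** Fix a routing system of order $k$. Let $G$ be a graph in which the edges of $B$ label distinct locations, and let $\Phi_1,\Phi_2,\Phi_3$ be sets of other locations. A *set of kind $i$* is a set $\Phi_i\cup M$, where $M$ is a perfect matching of $B_i$.

Let $z^i$ be the average incidence vector of $\Phi_i\cup M$ over the $k$ listed $i$-routings $M$, and put $z=(z^1+z^2+z^3)/3$. Then

$$z^i(e)\ge1/k\quad\text{for every loop and every $i$-link }e.\tag{9}$$

Let $d\in\mathbb R^V$ be $1$ on the loops at $o_0,w_0,h_0$, be $-1$ on the three links of the triangle, and be $0$ elsewhere. Its entries sum to zero, both in total and at each node of $B$.

**PROPOSITION 5.** *Assume the following.*

(i) *Every set of kind 1, 2, or 3 is an exact cover of size $p$.*

(ii) *$z+d/(3k)\in EC(G)$.*

(iii) *Any expression of a point $z+\varepsilon d$ as a convex combination of exact covers of size $p$ uses only sets of the three kinds, and gives each kind total weight $1/3$.*

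*Then $R=R_p(G)$ has rank $\Omega(m^2/k)$, with an absolute constant. Moreover, $z+\varepsilon d\notin R_I$ for all $\varepsilon>0$, and every integer $c$ with $\operatorname{sl}(c)=0$ and $cd\ne0$ has $|cd|\ge2^{m/26}$.*

*Proof.* We apply Lemma 2 with

$$\varepsilon_0=\frac1{33k},\qquad K=\frac m{375k},\qquad\Lambda=2^{m/26}.$$

By (i), $z\in R_I$. By (ii) and convexity, $z+\varepsilon_0d\in R$.

*Step 1: the ray leaves $R_I$.* Give each edge $uv$ of $B$ the weight $\lambda(uv)=\max_i(\pi_i(v)-\pi_i(u))$, and give the other locations weight zero. A perfect matching of $B_i$ has weight at least

$$\sum_{\text{sinks }t\in T_i}\pi_i(t)-\sum_{\text{sources }s\in T_i}\pi_i(s),$$

and $i$-routings attain this bound. If $z+\varepsilon d\in R_I$, then (iii) gives $\lambda(z+\varepsilon d)\ge\lambda z$. But loops have weight zero and the links of the triangle have weights $0,1,0$. Hence $\lambda d=-1$, which forces $\varepsilon\le0$.

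*Step 2: an integer vector gives a drawing.* Let $c\in\mathbb Z^V$. By total unimodularity, the minimum-cost perfect matching problem in $B_i$ has an integer optimal dual solution. Thus there are integer node potentials $\rho_i$ such that the reduced costs

$$\bar c_i(uv)=c(uv)-\rho_i(v^-)+\rho_i(u^+)$$

are nonnegative on $B_i$, and $\bar c_i(M)$ is the excess of $c(M)$ over the optimum for each perfect matching $M$.

Let $\Gamma$ be the sum of $\bar c_i(e)$ over all pairs $(i,e)$ in which $e$ is a loop or an $i$-link. By (i) and (9),

$$\operatorname{sl}(c)\ge\frac13\sum_{i=1}^3\sum_{e\in B_i}z^i(e)\bar c_i(e)\ge\frac\Gamma{3k}.\tag{10}$$

Consider the drawing $a(v)=\rho_2(v^-)-\rho_1(v^-)$, $b(v)=\rho_3(v^-)-\rho_2(v^-)$. For every $i$-link $(u,v)$,

$$c(uv)-c(uu)=\rho_i(v^-)-\rho_i(u^-)+\bar c_i(uv)-\bar c_i(uu).\tag{11}$$

Subtract the two instances of (11) that belong to a link of type $\{i,i'\}$. This shows that its error is at most

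$$\bar c_i(uv)+\bar c_i(uu)+\bar c_{i'}(uv)+\bar c_{i'}(uu).$$

Each node meets at most five links, so $E\le5\Gamma$.

Next add (11) around the triangle, using $i=2$ on $(o_0,w_0)$ and $i=1$ on the other two links. The left sides sum to $-cd$, and the potentials sum to $D$. Hence $|cd+D|\le\Gamma$.

*Step 3: the alternatives (4).* Suppose that $\operatorname{sl}(c)<K$. By (10), $\Gamma<m/125$, so $E<m/25$ and Lemma 3 applies. If $|D|\le2E$, then

$$|cd|\le11\Gamma\le33k\operatorname{sl}(c).$$

Otherwise $|cd|>2^{m/25}-m/125\ge\Lambda$. This proves (4), and with it the last assertion of the proposition. Lemma 2 now gives

$$\operatorname{rk}(R)\ge\frac m{375k}\ln\frac{2^{m/26}}m=\Omega(m^2/k).\qquad∎$$

## 4. Graphs with one fork

**THEOREM 6.** *For infinitely many $n$ there are a graph $G$ with $|A|+|V|=n$ and an integer $p$ such that $\operatorname{rk}(Q_p(G))=\Omega(n^{5/3})$. The graph $G$ is the disjoint union of $F$ and a graph whose locations have degree at most two. In particular, it contains exactly one fork.*

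Here each routing will consist of a single path. We therefore need anchors for which few paths cover the web in each of the three orders.

**4.1. The choice of the anchors.**

**LEMMA 7.** *If $m=q^3-1$, the anchors can be chosen so that, for each $i$, the cells split into at most $51q$ $i$-ordered classes.*

*Proof.* Put $L=25q$ and

$$e_1=(1,-2),\qquad e_2=(1,1),\qquad e_3=(2,-1).$$

Each of $\alpha,\beta,\alpha+\beta$ has absolute value at least one on each $e_l$. By (5), whenever $l\ne i$ we have $0\preceq_ie_l$ or $0\preceq_i-e_l$.

Write $j=j_1+j_2q+j_3q^2$ with $0\le j_l<q$, and set

$$\omega_j=j_1Le_1+j_2L^2e_2+j_3L^3e_3.$$

The *level* of $j\ge1$ is the least $r$ with $j_r\ne0$. If $j$ has level $r$, then

$$\|\omega_j-\omega_{j-1}\|_\infty\le2L^r+4qL^{r-1}\le3L^r.$$

By (7), every node of cell $j$ lies within $\ell_\infty$-distance $3L^r+2\le4L^r$ of $\omega_j$.

Fix $i$. Classify the cells by their level $r$, the digit $j_i$, and the residue of $j_r$ modulo 17. This gives at most $51q$ classes. Let $j\ne j'$ lie in one class, and let $l$ be the largest index with $j_l\ne j'_l$. Then $l\ne i$ and $l\ge r$.

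The displacement from any node of cell $j$ to any node of cell $j'$ has the form $\mu e_l+\zeta$, where $\mu=(j'_l-j_l)L^l$. There are two cases.

- If $l=r$, then $\|\zeta\|_\infty\le8L^r$ and $|\mu|\ge17L^r$.
- If $l>r$, then $\|\zeta\|_\infty\le(8+4q)L^{l-1}$ and $|\mu|\ge25qL^{l-1}$.

In both cases $\|\zeta\|_\infty<|\mu|/2$. So $\alpha,\beta,\alpha+\beta$ have the same strict signs on the displacement as on $\mu e_l$. The two cells are therefore node-disjoint, and one precedes the other in $\preceq_i$. ∎

**4.2. The proof of Theorem 6.** Use the anchors of Lemma 7. The three cones in (5) have nonempty interior. We can thus place a source $s_i$ and a sink $t_i$ so that $s_i\preceq_iv\preceq_it_i$ for all $v\in W$. Put $T_i=\{s_i,t_i\}$. Lemma 4 gives a routing system of order $k=O(q)$ whose graph $B$ has $\Theta(m)$ edges.

Define $G_0$ as follows. Its customers are two new nodes $s',t'$ and the nodes of $B$, where $s_2$ is identified with $t_3$, and $t_2$ is identified with $s_3$. Its locations are

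- the edges of $B$, each adjacent to its two ends;
- the pairs $\{s_1,s'\}$ and $\{t_1,t'\}$;
- the singletons $\{s'\},\{t'\},\{s_2\},\{t_2\}$.

Let $G$ be the disjoint union of $G_0$ and $F$, and let $p=|W|+6$. Then $n=\Theta(m)$. Let $\Phi_1$ consist of the four singletons of $G_0$ and the center of $F$. Let $\Phi_2=\Phi_3$ consist of $\{s_1,s'\}$, $\{t_1,t'\}$, and the leaves of $F$. Condition (i) of Proposition 5 follows from these definitions.

*Condition* (iii). The graph $G_0$ has $2|W|+6$ customers, so an exact cover of $G_0$ with $r$ singletons has size $|W|+3+r/2$. The two exact covers of $F$ have sizes 1 and 3. An exact cover of $G$ of size $p$ therefore falls under one of two cases.

*Case 1.* It uses the center, and $r=4$. Then it has kind 1.

*Case 2.* It uses the leaves, and $r=0$. Then it contains $\Phi_2$. The remaining locations form a matching of $B$ that covers exactly $W^+\cup W^-$, one of $s_2,t_3$, and one of $t_2,s_3$. This matching covers equally many plus and minus nodes. So its terminals are $T_2$ or $T_3$, and the cover has kind 2 or 3.

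In a convex combination, the weight of kind $i$ is the sum of the coordinates on the edges of $B$ at $s_i$. This sum is $1/3$ at every point $z+\varepsilon d$.

*Condition* (ii). Put $y=(z^1+z^2)/2+d/(2k)$. Each link of the triangle is a 1-link or a 2-link, so $y\ge0$ by (9). The vector $y$ sums to one at every customer, and it vanishes on the edges of $B$ at $s_3$ and $t_3$.

Once those edges are deleted, the customer–location matrix of $G_0$ is the incidence matrix of a bipartite graph together with four unit columns. It is totally unimodular, so the restriction of $y$ to $G_0$ lies in $EC(G_0)$. The restriction to $F$ is the average of its two exact covers. Thus $y\in EC(G)$, and

$$z+d/(3k)=\tfrac23y+\tfrac13z^3\in EC(G).$$

Proposition 5 and Lemma 1 give $\operatorname{rk}(Q_p(G))=\Omega(m^2/q)=\Omega(n^{5/3})$. ∎

*Remark 8.* In this example a single branching, on the variable $y$ of the center of $F$, splits $Q_p(G)$ into two integral polytopes. Indeed, fixing that variable to 0 or 1 turns $UFLP'(G)$ into the product of $UFLP'(G_0)$ and three polytopes with one $y$-variable each. Along an edge of any factor, $\sum y(v)$ changes by at most one; for $G_0$ this follows from its intersection property [2]. Hence the section of the product by (3) is integral.

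## 5. Graphs with four forks and no odd cycle

With a few more forks, a 2-routing can serve all cells of one parity by separate paths. This makes $k$ constant.

Let $Y$ be the tree with customers $0,1,\dots,13$ and the following sixteen locations.

| Branch | "On" locations | "Off" locations |
|---|---|---|
| 1 | $\{0,1\},\{2,3,4\},\{5,6,7\}$ | $\{1,2\},\{3\},\{4,5\},\{6\},\{7\}$ |
| 2 | $\{0\}$ | none |
| 3 | $\{0,8\},\{9\},\{10,11\},\{12\},\{13\}$ | $\{8,9,10\},\{11,12,13\}$ |

Each customer other than 0 lies in one "on" location and one "off" location, and each branch is connected. So $Y$ has exactly three exact covers $J_1,J_2,J_3$, where $J_i$ takes the "on" locations of branch $i$ and the "off" locations of the other branches. Their sizes are $5,8,10$. Each of the four locations of degree three is the center of exactly one fork.

**THEOREM 9.** *For infinitely many $n$ there are a graph $G$ with $|A|+|V|=n$ and an integer $p$ with the following properties.*

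- *$G$ is the disjoint union of $Y$ and a graph whose locations have degree at most two, so it has exactly four forks.*
- *$G$ has no odd cycle, so $P(G)$ is integral and $P_p(G)=Q_p(G)$.*
- *$\operatorname{rk}(P_p(G))=\Theta(n^2)$.*

*Proof.* Every polytope in $[0,1]^n$ has rank $O(n^2)$ by [8]. We prove the remaining assertions, which do not depend on [8].

*The routings.* Take $\omega_j=(2j,3j)$. By (7), cell $j$ lies in the box

$$[2j-2,\,2j+2]\times[3j-3,\,3j].$$

If $j'\ge j+2$, every point of box $j'$ dominates every point of box $j$ in both coordinates, strictly in $\beta$. So the cells of either parity are 1-ordered and 3-ordered.

Create sources and sinks

$$s_j=(2j-2,\,3j)\quad(-5\le j\le m+3),\qquad t_j=(2j+2,\,3j-3)\quad(-3\le j\le m+5).$$

Let $T_3$ contain all of them, and put

$$T_2=T_3\setminus\{s_{-5},s_{-4},t_{m+4},t_{m+5}\},\qquad T_1=T_3\setminus\{s_{-5},\dots,s_{-1},t_{m+1},\dots,t_{m+5}\}.$$

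We define a routing system of order $k=55$.

- For $i=1$, use the edges $s_jt_{j-2}$ for $0\le j\le m+2$; their displacement is $(0,-9)$. The remaining terminals satisfy $s_{m+3}\preceq_1v\preceq_1t_{-3}$ for all $v\in W$. Each of the 55 paths between them given by Lemma 4 completes a 1-routing.
- For $i=3$, use the edges $s_jt_{j+1}$ for $-4\le j\le m+3$; their displacement is $(6,0)$. Apply Lemma 4 in the same way to $s_{-5}$ and $t_{m+5}$.
- For $i=2$, start with the routing formed by all loops and the edges $s_jt_j$ for $-3\le j\le m+3$. Every node $v$ of cell $j$ has $s_j\preceq_2v\preceq_2t_j$. Choose a parity and a number $r\le27$. In each cell $j$ of that parity whose $r$th link $(u,v)$ is a 2-link, replace the path $(s_j,t_j)$ by $(s_j,u,v,t_j)$. This gives 54 further routings.

*The graph.* The customers of $G_0$ are the nodes of $B$; let their number be $2\nu$. Its locations are the edges of $B$ and a singleton for each of the ten terminals in $T_3\setminus T_1$. Let $G$ be the disjoint union of $G_0$ and $Y$, and let $p=\nu+10$. Then $n=\Theta(m)$. Since $B$ is bipartite, $G$ has no odd cycle.

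Let $\Phi_i$ consist of $J_i$ and the singletons of $T_3\setminus T_i$. An exact cover of $G_0$ with $r$ singletons has size $\nu+r/2$. Thus an exact cover of $G$ has size $p$ precisely when it combines $J_1$, $J_2$, or $J_3$ with $r=10$, $4$, or $0$, respectively. This gives condition (i) of Proposition 5.

*Condition* (ii). By (9), the vector $z+d/(3k)$ is nonnegative. It sums to one at every customer. The customer–location matrix of $G_0$ is totally unimodular, and on $Y$ the vector is the average of $J_1,J_2,J_3$. So it lies in $EC(G)$.

*Condition* (iii). Write $z+\varepsilon d$ as a convex combination of exact covers of size $p$. The three locations at customer 0 show that each $J_i$ has weight $1/3$.

The covers with $J_1$ use all ten singletons of $G_0$, so they have kind 1. Those with $J_3$ use none, so they have kind 3. The six singletons of $T_2\setminus T_1$ have value $1/3$, which is already supplied by the covers with $J_1$. Hence the covers with $J_2$ use the other four singletons, and they have kind 2.

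Proposition 5 and Lemma 1 give rank $\Omega(m^2)=\Omega(n^2)$. ∎

## 6. Final remarks

The graphs of Theorem 6 contain no connected graph that properly contains $F$, because their only location of degree three lies in the component $F$. So excluding any larger connected graph in place of the fork does not even guarantee linear rank.

The examples also rule out descriptions with small coefficients.

**COROLLARY 10.** *For the pairs $(G,p)$ constructed in Theorems 6 and 9, every finite linear description of $pMP'(G)$ with integer coefficients has a coefficient of absolute value $2^{\Omega(n)}$.*

*Proof.* Write equations as pairs of inequalities. By Proposition 5 and Lemma 1, $\iota(z)$ belongs to $pMP'(G)$, whereas $\iota(z+\varepsilon d)$ does not for small $\varepsilon>0$. So some inequality $\tilde cw\ge c_0$ of the description is tight at $\iota(z)$ and has $\tilde c\,\iota(d)<0$. Its pullback $c$ under $\iota$ has $\operatorname{sl}(c)=0$, and hence $|\tilde c\,\iota(d)|\ge2^{m/26}$. The vector $\iota(d)$ has 18 nonzero entries, each equal to $\pm1$. ∎

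Calvillo's theorem [4] is sharp in the same sense.

**COROLLARY 11.** *For infinitely many $n$ there is an $n$-node graph with exactly one induced claw whose stable set polytope has a section $\sum y(v)=p$, with $p$ an integer, of rank $\Omega(n^{5/3})$. The same holds with rank $\Theta(n^2)$ for a perfect graph with exactly four induced claws.*

*Proof.* Take $G$ from Theorem 6 or Theorem 9. Let $H$ be the graph on $V$ in which two locations are adjacent when they share a customer. Each customer gives a clique of $H$, and $EC(G)$ is the face of the stable set polytope on which these clique inequalities are tight. So $R_p(G)$ is a face of the section. The argument of Lemma 1 gives the rank bound, since $|A|\le3|V|$.

A location of degree at most two is not the center of an induced claw of $H$. Each location of degree three in our graphs is the center of exactly one. In the second family, $H$ is the disjoint union of the line graph of a bipartite graph and a graph whose blocks are cliques, so it is perfect. ∎

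For graphs with at most $f$ forks, the worst-case rank of $Q_p(G)$ is thus zero when $f=0$, and $\Theta(n^2)$ for every $f\ge4$. For $f=1,2,3$ it lies between $\Omega(n^{5/3})$ and $O(n^2)$, and we have not determined its exact order.
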